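# Proof for the polynomial-time rates of block and mean-square smooth tensor estimation, under planted clique conjectures

Claude

*Autonomous unpublished manuscript*

## 1 Theorem 1 and the proof

Fix an order $m\ge2$. We observe $\mathcal Y=\Theta+\mathcal E\in\mathbb R^{d\times\cdots\times d}$, where $\mathcal E$ has i.i.d. $N(0,1)$ entries, and we use the loss $\mathcal R(\Theta,\hat\Theta)=d^{-m}\|\hat\Theta-\Theta\|_F^2$. Lee [1] proves an error bound for the square spectral algorithm that is polynomially larger than the MLE bound. We determine, by a reduction from planted clique, how much of this loss is forced on every polynomial-time algorithm.

The exponent is exact for block tensors and for tensors that are smooth in mean square. For entrywise Hölder tensors we obtain a lower bound that need not be tight. At $m=2$, the reduction also proves that graphon estimation is planted clique hard (Section 2).

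Let $\mathrm{Mat}_j(\Theta)$ be the $d$-by-$d^{m-1}$ unfolding along mode $j$. For $\alpha>0$, put $a=\lceil\alpha\rceil-1$. The $\alpha$-Hölder norm is the maximum of the sup norms of the derivatives of order at most $a$ and the $(\alpha-a)$-Hölder seminorms of those of order $a$. We consider three classes.

- **Block tensors $\mathcal B(k)$.** The entries lie in $[-1,1]$. Each mode is partitioned into at most $k$ sets, and $\Theta$ is constant on their products.
- **Mean-square smooth tensors $\mathcal S(\alpha)$.** For each mode $j$, the rows of $\mathrm{Mat}_j(\Theta)$ are $F(x_1),\dots,F(x_d)$. Here the design points $x_i\in[0,1]$ are unknown, and the curve $F$ has $\alpha$-Hölder norm at most 1 in the root-mean-square norm on $\mathbb R^{d^{m-1}}$.
- **Entrywise smooth tensors $\mathcal H(\alpha)\subset\mathcal S(\alpha)$.** We have $\Theta_{i_1\dots i_m}=f(x_{i_1},\dots,x_{i_m})$, where $f$ has $\alpha$-Hölder norm at most 1 on $[0,1]^m$.

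The subscript "grid" means that $x_i=\pi(i)/d$ for an unknown permutation $\pi$. After normalization, the model of [1] is $\mathcal H_{\rm grid}(1)$. The proof in [1] uses smoothness only through its block approximation lemma, which holds on all of $\mathcal S_{\rm grid}(1)$.

**Conjectures.** Draw an $m$-uniform hypergraph on $[d]$ with edge probability $1/2$. Under the alternative, a random set of $K=\lfloor d^{1/2-\eta}\rfloor$ vertices is turned into a clique.

- In $\mathrm{HPC}_m$ [2, 3], the set is uniform. The case $m=2$ is the standard planted clique problem.
- In *partite* $\mathrm{HPC}_m$ [4], the set has one uniform vertex in each of $K$ fixed disjoint groups of size $\lfloor d/K\rfloor$.

Each conjecture states that, for every fixed $\eta\in(0,1/2)$, no randomized polynomial-time test has both errors tending to zero along a subsequence. As is customary, algorithms may use real arithmetic and Gaussian samples. Constants may depend on $m$ and $\alpha$.

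**Theorem 1** (Polynomial-time rates)**.** *Fix $\alpha>0$ and a polynomial-time computable $k=k(d)$ with $m<k\le d$. Define*

$$
\begin{aligned}
\psi_{\mathcal B}&=(k/d)^m+\min\{k,\sqrt d\}\,d^{-m/2},\\
\psi_{\mathcal S}&=d^{-\frac{2m\alpha}{m+2\alpha}}+\min\Big\{d^{-\frac{m\alpha}{2\alpha+1}},\ d^{-\frac{m-1}{2}}\Big\},\\
\psi_{\mathcal H}&=d^{-\frac{m(2\alpha+m-1)}{4\alpha+2m}}.
\end{aligned}
$$

*(a) Assume the $\mathrm{HPC}_m$ conjecture. Let $\mathcal C$ be $\mathcal B(k)$, $\mathcal S(\alpha)$ or $\mathcal H(\alpha)$. For every $\varepsilon>0$, every randomized polynomial-time estimator satisfies, for all large $d$,*

$$\sup_{\Theta\in\mathcal C}\mathbb E\,\mathcal R(\Theta,\hat\Theta)\ge d^{-\varepsilon}\psi_{\mathcal C}.$$

*(b) Assume the partite $\mathrm{HPC}_m$ conjecture. Then the same bounds hold over $\mathcal S_{\rm grid}(\alpha)$ and $\mathcal H_{\rm grid}(\alpha)$.*

*(c) Given $k$ or $\alpha$, polynomial-time estimators attain risk $O(\psi_{\mathcal B}\sqrt{\log d})$ over $\mathcal B(k)$ and $O(\psi_{\mathcal S}\sqrt{\log d})$ over $\mathcal S(\alpha)$.*

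*Proof.* One hidden clique carries squared Frobenius norm about $d^{m/2}$, so it yields only the lower bound $d^{-m/2}$. We build the signal from $t$ exchangeable summands with disjoint supports. One summand comes from the clique instance, and the reduction generates the others itself. The estimator cannot tell which summand is the hidden one, and this gains a factor $t$.

Fix $0<\eta<\min\{1/4,\varepsilon/(2m)\}$ and a polynomial-time computable integer $1\le t\le\sqrt d$. Set

$$\lambda=K^m(\log d)^{-7m},\qquad \tau=(tK/d)^{m/2}(\log d)^{-2m},\qquad b=\Big\lfloor\frac d{10mt}\Big\rfloor. \tag{1}$$

Fix a $C^\infty$ function $\phi$ with compact support in $(0,1)$, range $[-1,1]$, and $\phi(1-x)=-\phi(x)$. Let $Q_{c,j}$, for $c\in[t]$ and $j\in[m]$, be consecutive open intervals of length $b/d$ starting at 0. Let $\phi_{c,j}$ be $\phi$ rescaled to $Q_{c,j}$. Summing over permutations $\sigma$ of $[m]$, define

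$$f(z_1,\dots,z_m)=\tau\sum_{c=1}^t\sum_\sigma\prod_{j=1}^m\phi_{c,\sigma(j)}(z_j). \tag{2}$$

For a design $x$, put $v_{c,j}=(\phi_{c,j}(x_i))_{i\in[d]}$. These vectors have disjoint supports, and evaluating $f$ on the design gives

$$\Theta=\tau\sum_{c=1}^t\sum_\sigma v_{c,\sigma(1)}\otimes\cdots\otimes v_{c,\sigma(m)}. \tag{3}$$

Call a sequence of random signals *hard* if no polynomial-time estimator makes $\|\hat\Theta-\Theta\|_F^2/(t\lambda)$ tend to zero in probability along a subsequence. Suppose a hard signal lies in $\mathcal C$ with probability $1-o(1)$. By Markov's inequality, the worst-case expected squared error over $\mathcal C$, divided by $t\lambda$, has a positive lower limit. Hence, for large $d$,

$$\sup_{\Theta\in\mathcal C}\mathbb E\,\mathcal R(\Theta,\hat\Theta)\ge t\,d^{-m/2-\varepsilon/2}. \tag{4}$$

Lemma 3 below supplies the hard signals. It remains to choose $t$ for each class.

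*Block tensors.* The signal of Lemma 3(i) lies in $\mathcal B(mt+1)$. Taking $t=\min\{\lfloor(k-1)/m\rfloor,\lfloor\sqrt d\rfloor\}$ in (4) gives the second term of $\psi_{\mathcal B}$.

*Smooth tensors.* Use Lemma 3(ii) for part (a), and Lemma 3(iii) with the permuted grid for part (b). In both cases, with probability $1-o(1)$, the signal is $f$ evaluated on a design with at most $d/t$ points in each interval.

Every derivative of $f$ of order $n$ is $O(\tau t^n)$. Consider the curve $F(z)=(f(z,x_{i_2},\dots,x_{i_m}))_{i_2,\dots,i_m}$, which serves for every mode by symmetry. At any $z$, at most $(m-1)!\,(d/t)^{m-1}$ coordinates of $F^{(n)}(z)$ are nonzero. Interpolating between the orders $a$ and $a+1$, and using $\tau=o(t^{m/2}d^{-m/4})$, we bound the Hölder norms by

$$
\begin{aligned}
\|f\|_\alpha&\lesssim\tau t^\alpha=o\big(t^{\alpha+m/2}d^{-m/4}\big),\\
\|F\|_\alpha&\lesssim\tau t^{\alpha-(m-1)/2}=o\big(t^{\alpha+1/2}d^{-m/4}\big).
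\end{aligned} \tag{5}
$$

Thus $t=\lfloor d^{m/(4\alpha+2m)}\rfloor$ is allowed for $\mathcal H(\alpha)$, and (4) gives $\psi_{\mathcal H}$. Likewise $t=\lfloor\min\{d^{m/(4\alpha+2)},\sqrt d\}\rfloor$ is allowed for $\mathcal S(\alpha)$, and (4) gives the second term of $\psi_{\mathcal S}$.

*Statistical terms.* The first terms of $\psi_{\mathcal B}$ and $\psi_{\mathcal S}$ bound all estimators from below, even when the ordering is known. For $\mathcal B(k)$, give independent signs to $k^m$ nearly equal blocks of height $(k/d)^{m/2}$. For $\mathcal H_{\rm grid}(\alpha)$, give independent signs to $n^m$ disjoint bumps of width $1/n$ and height a small multiple of $n^{-\alpha}$, where $n=\lceil d^{m/(m+2\alpha)}\rceil$. Each block or bump has squared Frobenius norm of constant order, so each contributes a constant to the Bayes squared error. This proves (a) and (b).

*Upper bounds.* We apply Lemma 4 below. For $\mathcal B(k)$, let $P_j$ average over the blocks of mode $j$. Then $r=k$, $h=0$, and the entrywise norm is $\|P_j\|_1=d$.

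For $\mathcal S(\alpha)$, cut $[0,1]$ into $n$ equal intervals. Let $P_j$ project onto the vectors that are polynomials in $x_i$ of degree at most $a$ on each interval. Its rank is at most $r=\lceil\alpha\rceil n$, and Taylor's theorem allows $h^2=d^mn^{-2\alpha}$. An interval with $s$ design points contributes a diagonal block of $\ell_1$ norm at most $s\sqrt{\lceil\alpha\rceil}$, by Cauchy–Schwarz. So $\|P_j\|_1\le\sqrt{\lceil\alpha\rceil}\,d$, and the risk is at most a constant times

$$n^{-2\alpha}+(n/d)^m+\min\{n,\sqrt{d\log d}\}\,d^{-m/2}.$$

The better of the choices $n\asymp d^{m/(m+2\alpha)}$ and $n\asymp\min\{d^{m/(m+2\alpha)},d^{m/(4\alpha+2)}\}$ proves (c). $\square$

The next lemma is the reduction. Its conversion of bits to Gaussians follows [5, 6], and its cloning and linear spreading steps follow [4, 6]. Hiding an instance among self-generated ones is a classical device in hardness amplification [7]; see [8] for embeddings of planted clique.

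**Lemma 2** (One hidden summand suffices)**.** *Consider either version of $\mathrm{HPC}_m$. Let $V_1,\dots,V_m$ be fixed disjoint sets of $N$ vertices, and let $s_j\in\{0,1\}^N$ indicate the clique vertices in $V_j$. Suppose that we can sample the following in polynomial time, independently of the hypergraph:*

- *disjoint lists $I_1,\dots,I_m$ of $N$ indices in $[d]$, called pools;*
- *$N$-by-$N$ matrices $M_1,\dots,M_m$;*
- *vectors $v_{c,j}\in\mathbb R^d$, for $2\le c\le t$ and $j\in[m]$, with disjoint supports that avoid the pools.*

*Let $v_{1,j}$ equal $M_js_j$ on $I_j$ and zero elsewhere. Define $\Theta$ by (3), with an amplitude $\theta>0$ in place of $\tau$. Suppose that, under the alternative:*

1. *the joint law of the $t$ tuples $(v_{c,1},\dots,v_{c,m})$ is within $o(1)$ in total variation of an exchangeable law;*
2. *with probability $1-o(1)$, we have $\theta\prod_j\|M_j\|_{\rm sp}\le(\log d)^{-2}$ and $\theta^2\prod_j\|M_js_j\|_2^2\ge\lambda$.*

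*Then the corresponding conjecture implies that $\Theta$ is hard.*

*Proof.* Suppose that a polynomial-time estimator has $\|\hat\Theta-\Theta\|_F^2/(t\lambda)\to0$ in probability along a subsequence. We construct a test whose errors vanish along it.

*Step 1: Gaussian copies.* Put $\mu=(\log d)^{-2}$, $\mu_0=\mu\sqrt{m!+1}$ and $\rho(z)=e^{\mu_0z-\mu_0^2/2}$. For large $d$, we have $\rho(z)\le2$ whenever $|z|\le\log d$.

For each possible edge in $V_1\times\cdots\times V_m$, draw standard Gaussians $z$ until one is accepted, with at most $d$ trials. Reject if $|z|>\log d$. Otherwise accept with probability $\rho(z)/2$ if the edge is present, and $1-\rho(z)/2$ if it is absent. Up to total variation $d^{-\omega(1)}$, a clique edge becomes $N(\mu_0,1)$ and a fair random edge becomes $N(0,1)$.

We may therefore treat the output as $\mu_0s_1\otimes\cdots\otimes s_m$ plus standard noise, with $s_j=0$ under the null. Mix it with $m!$ fresh noise tensors by an orthogonal matrix whose first column is constant and positive. This gives $m!+1$ tensors with mean $\mu s_1\otimes\cdots\otimes s_m$ and independent standard noises.

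Let $T=(\theta/\mu)M_1\otimes\cdots\otimes M_m$. If $\|T\|_{\rm sp}>1$, which has probability $o(1)$, accept the null. Otherwise replace each copy $Z$ by $TZ+(I-TT^\top)^{1/2}G$, with a fresh standard Gaussian $G$. Conditionally on the clique and the sampled objects, the copies now have independent standard noises and mean

$$U=\theta\,(M_1s_1)\otimes\cdots\otimes(M_ms_m).$$

*Step 2: The test.* The $m!$ boxes $I_{\sigma(1)}\times\cdots\times I_{\sigma(m)}$ are disjoint. Fill each with one copy, with its modes permuted by $\sigma$. Outside these boxes, use the known summands $c\ge2$ of (3) plus fresh noise. Under the alternative, the resulting tensor is $\Theta$ plus standard noise.

Run the estimator on this tensor, and let $\hat U$ be the restriction of $\hat\Theta$ to $I_1\times\cdots\times I_m$. Let $Z_0$ be the unused copy. Reject the null when

$$W:=\frac{\langle\hat U,Z_0\rangle}{\|\hat U\|_F}>\frac18\sqrt{\lambda/t},$$

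where $W=0$ if $\hat U=0$. Notice that $\lambda/t\to\infty$, because $\eta<1/4$ and $t\le\sqrt d$. Under the null, $Z_0$ is standard noise independent of $\hat U$, so the type I error vanishes.

*Step 3: Power.* Let $e_c$ be the squared error of $\hat\Theta$ on the support of $v_{c,1}\otimes\cdots\otimes v_{c,m}$. These supports are disjoint, so $\sum_ce_c\le\|\hat\Theta-\Theta\|_F^2$. If this total error is at most $\delta t\lambda$, then at most $4\delta t$ of the $e_c$ exceed $\lambda/4$.

The data depend on the tuples only through the symmetric sum (3). By condition 1, the $e_c$ are therefore exchangeable up to $o(1)$ in total variation. For every $\delta>0$,

$$\mathbb P(e_1>\lambda/4)\le4\delta+\mathbb P\big(\|\hat\Theta-\Theta\|_F^2>\delta t\lambda\big)+o(1).$$

Hence, with probability tending to one along the subsequence,

$$e_1\le\lambda/4,\qquad\|\hat\Theta-\Theta\|_F^2\le t\lambda,\qquad\|U\|_F^2\ge\lambda.$$

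The restriction of $\Theta$ to $I_1\times\cdots\times I_m$ is $U$. On this event we have

$$
\begin{aligned}
\langle\hat U,U\rangle&\ge\|U\|_F^2-\|U\|_F\sqrt{e_1}\ge\tfrac12\|U\|_F^2,\\
\|\hat U\|_F&\le\|U\|_F+\sqrt{t\lambda}\le2\sqrt t\,\|U\|_F.
\end{aligned}
$$

Given $U$ and $\hat U$, the statistic $W$ is then Gaussian with variance 1 and mean at least $\frac14\sqrt{\lambda/t}$. The type II error vanishes, contradicting the conjecture. $\square$

**Lemma 3** (Hard signals)**.** *Use the parameters in (1).*

*(i) Under the $\mathrm{HPC}_m$ conjecture, there is a hard signal of the form (3) with amplitude $(\log d)^{-2}$ and disjointly supported vectors $v_{c,j}\in\{0,1\}^d$.*

*(ii) Under the $\mathrm{HPC}_m$ conjecture, there is a hard signal that, with probability $1-o(1)$, is $f$ evaluated on a design with at most $d/t$ points in each $Q_{c,j}$.*

*(iii) Under the partite $\mathrm{HPC}_m$ conjecture, $f$ evaluated on a uniformly permuted grid is hard. The same holds for an i.i.d. uniform design.*

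*Proof.* For (i) and (ii), let $N$ be the largest power of two at most $d/(2m)$. Let $w\le d/(2mtK)$ be a power of two, and let $L\ge1$. With $H_w$ the $\pm1$ Hadamard matrix, set

$$M_j=L^{-1}\,\mathrm{diag}(H_w,\dots,H_w)\in\mathbb R^{N\times N}.$$

For each $c\ge2$, draw an independent uniform $K$-subset of $[d]$, with indicator $s_{c,j}$ on $V_j$. The vector $M_js_{c,j}$ has at most $Kw$ nonzero entries.

Next draw a uniform ordering of $[d]$. Its first $mN$ indices form the pools. The following indices receive the nonzero entries of the vectors $M_js_{c,j}$, which defines $v_{c,j}$ for $c\ge2$. There is enough room because $mN+mtKw\le d$.

The clique and the other $t-1$ subsets are i.i.d. Given these subsets, the nonzero entries of all $mt$ vectors are placed in $[d]$ by a uniform injection. Thus condition 1 of Lemma 2 holds exactly. Each $V_j$ contains at least $K/(8m)$ clique vertices with probability $1-o(1)$, and then

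$$\|M_j\|_{\rm sp}=\frac{\sqrt w}{L},\qquad\|M_js_j\|_2^2\ge\frac{wK}{8mL^2}. \tag{6}$$

For (i), take $w=L=1$ and $\theta=(\log d)^{-2}$. Condition 2 follows from (6).

For (ii), take the largest allowed $w$, so that $w\asymp d/(tK)$. Take $L=\lceil\log d\rceil$ and $\theta=\tau$. Condition 2 holds because (6) gives

$$\tau\prod_j\|M_j\|_{\rm sp}\le(\log d)^{-2m},\qquad\tau^2\prod_j\|M_js_j\|_2^2\gtrsim K^m(\log d)^{-6m}.$$

A uniform $K$-subset meets a given set of $w$ vertices at least $L$ times with probability at most $(wK/d)^L/L!=d^{-\omega(1)}$. By a union bound, all entries of all $v_{c,j}$ lie in $[-1,1]$ with probability $1-o(1)$. If $v_{c,j}(i)\ne0$, choose $x_i\in Q_{c,j}$ with $\phi_{c,j}(x_i)=v_{c,j}(i)$. Put all other design points at 1. Each interval receives at most $Kw\le d/t$ points, which proves (ii).

For (iii), the design law is prescribed, so we let the clique act only by rearranging design points. Put $\ell=\lfloor d/K\rfloor$, and let each $V_j$ be a union of $\lfloor K/(2m)\rfloor$ groups. Then $2b\le N\le d/(2m)$ for large $d$.

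Draw $y_1,\dots,y_d$ from the required design law. With probability $1-o(1)$, every $Q_{c,j}$ contains at most $2b$ of these points, since $b\gtrsim\sqrt d$. In that case at least $4d/5$ points lie outside all the intervals.

For each $j$, form a list of $N$ points. It contains all the points in $Q_{1,j}$ and is completed with unused points from outside the intervals. Order the list uniformly and cut it into pieces of length $\ell$, one for each group in $V_j$. To a piece $(z_1,\dots,z_\ell)$, attach the circulant matrix whose columns are the cyclic shifts of

$$\big(\phi_{1,j}(z_1),\dots,\phi_{1,j}(z_\ell)\big).$$

Let $M_j$ be block diagonal with these circulants. Finally, draw an independent uniform ordering of $[d]$. Its first $mN$ indices form the pools. The other indices receive the unlisted points, which defines $v_{c,j}$ for $c\ge2$.

The clique has exactly one vertex in each group. Hence $M_js_j$ is $\phi_{1,j}$ evaluated on list $j$, after each piece has been cyclically shifted. Assign this shifted list to $I_j$. The signal of Lemma 2 is then $f$ evaluated on a rearrangement of $y$.

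This rearrangement is uniform and independent of $y$, because the final ordering of $[d]$ is. So the design has the required law, up to the excluded event of probability $o(1)$. Both design laws are invariant under permuting the $t$ families $(Q_{c,j})_{j\in[m]}$ by translations. This gives condition 1.

For condition 2, the eigenvalues of a circulant block are

$$\sum_{u=1}^{\ell}\phi_{1,j}(z_u)\,e^{2\pi\mathrm i u\xi/\ell},\qquad\xi\in[\ell]. \tag{7}$$

The number of points of $Q_{1,j}$ in a piece is hypergeometric with mean at most $2b\ell/N\lesssim\ell/t$. Since $\ell/t\gtrsim d^\eta$, all these numbers are $O(\ell/t)$ with probability $1-o(1)$.

Reflection about the midpoint of $Q_{1,j}$ changes the sign of $\phi_{1,j}$. For the i.i.d. design, reflecting any subset of the points in $Q_{1,j}$ preserves the law of the list. For the grid, exchanging the list positions within any collection of mirror pairs preserves it. Conditionally on the orbit under these operations, (7) is a Rademacher sum with $O(\ell/t)$ coefficients of modulus at most 2.

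Circulant matrices are normal, so Hoeffding's inequality and a union bound give $\|M_j\|_{\rm sp}\lesssim\sqrt{(\ell/t)\log d}$ with probability $1-o(1)$. Also, by a Riemann sum or Chebyshev's inequality,

$$\|M_js_j\|_2^2=\sum_i\phi_{1,j}(y_i)^2\asymp d/t$$

with probability $1-o(1)$. Therefore

$$\tau\prod_j\|M_j\|_{\rm sp}\lesssim(\log d)^{-3m/2},\qquad\tau^2\prod_j\|M_js_j\|_2^2\asymp K^m(\log d)^{-4m},$$

and Lemma 2 applies with $\theta=\tau$. $\square$

The estimators in the last lemma are standard: the higher-order SVD [9] and an $\ell_1$-constrained Fantope program [10]. We include the analysis to show that the lower bounds are tight.

**Lemma 4** (Estimation by mode-wise projection)**.** *Suppose that every row of every $\mathrm{Mat}_j(\Theta)$ has root-mean-square norm at most 1. Suppose also that there are orthogonal projections $P_j$ of rank at most $r\le d$ such that*

$$\|P_j\|_1\le\kappa d,\qquad\|(I-P_j)\mathrm{Mat}_j(\Theta)\|_F\le h.$$

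*Given $r$ and the constant $\kappa$, a polynomial-time estimator satisfies*

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim h^2+r^m+\min\{r,\sqrt{d\log d}\}\,d^{m/2}.$$

*Proof.* Add and subtract a fresh standard Gaussian tensor to obtain $\mathcal Y'$ and $\mathcal Y''$. Their noises are independent, with entry variance 2. From $\mathcal Y'$ we compute matrices $0\preceq B_j\preceq I$ with $\operatorname{tr}B_j\le r$. We output $\hat\Theta=\mathcal Y''\times_1B_1\cdots\times_mB_m$. By independence and a telescoping sum,

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le\underbrace{2r^m}_{\text{variance}}+\underbrace{m\sum_j\mathbb E\|(I-B_j)\mathrm{Mat}_j(\Theta)\|_F^2}_{\text{bias}}. \tag{8}$$

Fix a mode and drop its index. Write $Y=A+E$ for the unfolding of $\mathcal Y'$ into signal and noise. Put $q=d^{m-1}$ and $e=\|(I-B)A\|_F$.

If $r\le\sqrt{d\log d}$, let $B$ project onto the top $r$ left singular vectors of $Y$, and enlarge $P$ to rank $r$. Let $\Pi$ project onto the row space of $A$. The matrix $(B-P)A$ has rank at most $2r$ and Frobenius norm at most $e+h$. Expanding $\langle B-P,YY^\top\rangle\ge0$ and using $\operatorname{tr}(B-P)=0$ gives

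$$e^2\le h^2+2\sqrt{2r}\,(e+h)\|E\Pi\|_{\rm sp}+2r\|EE^\top-2qI\|_{\rm sp}.$$

For $p\le p'$, the singular values of a $p$-by-$p'$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt{p'}$ with probability at least $1-2e^{-u^2/2}$ [11]. Since $\Pi$ is deterministic with rank at most $d$, we get $\mathbb E\|E\Pi\|_{\rm sp}^2\lesssim d$. We also get $\mathbb E\|EE^\top-2qI\|_{\rm sp}\lesssim d^{m/2}$. Hence $\mathbb Ee^2\lesssim h^2+rd^{m/2}$.

Otherwise, let $B$ maximize $\langle B,YY^\top-2qI\rangle$, to additive accuracy 1, subject to

$$0\preceq B\preceq I,\qquad\operatorname{tr}B\le r,\qquad\|B\|_1\le\kappa d.$$

Put $\Delta=YY^\top-2qI-AA^\top$. The rows of $A$ have norm at most $\sqrt q$, so Bernstein's inequality gives $\mathbb E\max_{i,i'}|\Delta_{ii'}|\lesssim\sqrt{q\log d}$. Since $P$ is feasible,

$$e^2\le\langle I-B,AA^\top\rangle\le h^2+1+2\kappa d\max_{i,i'}|\Delta_{ii'}|.$$

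Thus $\mathbb Ee^2\lesssim h^2+\sqrt{d\log d}\,d^{m/2}$. Substituting into (8) completes the proof. $\square$

## 2 Theorem 5 and the proof

In graphon estimation, we observe a graph on $[d]$ whose edges are independent with probabilities $\Gamma_{ii'}$. The loss is the average of $(\hat\Gamma_{ii'}-\Gamma_{ii'})^2$ over $i<i'$. In a $k$-block model, $\Gamma_{ii'}$ depends only on the blocks of $i$ and $i'$. In a graphon model, $\Gamma_{ii'}=g(x_i,x_{i'})$ for a symmetric function $g$.

**Theorem 5** (Hardness of graphon estimation)**.** *Fix $\varepsilon>0$. For every randomized polynomial-time estimator and all large $d$, the worst-case risk obeys the following bounds.*

*(a) Under the standard planted clique conjecture, it is at least $d^{-\varepsilon}\min\{k,\sqrt d\}/d$ over $k$-block models, for polynomial-time computable $3\le k\le d$.*

*(b) Under the same conjecture, it is at least $d^{-\frac{2\alpha+1}{2\alpha+2}-\varepsilon}$ over graphons of $\alpha$-Hölder norm at most 1 with arbitrary design.*

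*(c) Under the partite planted clique conjecture, (b) also holds for the i.i.d. uniform design. For that design and integer $\alpha\ge1$, the risk over graphons of Sobolev $W^{\alpha,2}$ norm at most 1 is at least $d^{-\frac{2\alpha}{2\alpha+1}-\varepsilon}$.*

*Proof.* Take $m=2$. With probability $1-o(1)$, each signal in Lemma 3 is symmetric, vanishes on the diagonal, and has entries in $[-1,1]$. Join $i<i'$ when $\mathcal Y_{ii'}>0$. This produces a graph with $\Gamma_{ii'}=\Phi(\Theta_{ii'})$, where $\Phi$ is the standard normal distribution function.

Given $\hat\Gamma$, clip its entries to $[\Phi(-1),\Phi(1)]$ and apply $\Phi^{-1}$. This yields an estimator of $\Theta$ whose loss is larger by at most a constant factor. Hence the argument for (4) applies to any graph class that contains $\Phi(\Theta)$ with probability $1-o(1)$. By Lemma 3(iii), it also applies to the risk at the graphon $\Phi\circ f$, averaged over the uniform design.

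The map $\Phi$ preserves block structure, which proves (a).

The function $\Phi\circ f-1/2$ is supported on a set of area $O(1/t)$. By the chain rule and $\tau\le1$, its derivatives of order $n$ are $O(\tau t^n)$. Its Hölder norm is therefore $O(\tau t^\alpha)$, and its Sobolev norm is $O(\tau t^{\alpha-1/2})$. By (5), the first is $o(1)$ for $t=\lfloor d^{1/(2\alpha+2)}\rfloor$, and the second is $o(1)$ for $t=\lfloor d^{1/(2\alpha+1)}\rfloor$. Substituting these values into (4) proves (b) and (c). $\square$

Singular value thresholding [12] attains $k/d$ over block models [13, 14], and $d^{-2\alpha/(2\alpha+1)}$ over Sobolev graphons with uniform design [13]. Under the respective conjectures, Theorem 5 shows that its exponent is optimal for dense block models with $k\le\sqrt d$ and for these Sobolev classes. Without a time limit, the block model rate is $k^2/d^2+(\log k)/d$ [15].

The optimality of thresholding was conjectured by Xu [13], and the hardness of graphon estimation is listed as an open problem by Wu and Xu [16]. The closest earlier result is by Luo and Gao [17]. They obtain the exponents in (a) and (b) for low-degree polynomial estimators, also from a block-diagonal prior. The later bounds in [18, 19] also rest on the low-degree framework. The reduction in [4] treats a related testing problem, not the estimation risk. To our knowledge, Theorem 5 is the first to derive these estimation rates from planted clique.

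## 3 Illustrative table of $\mathcal R$ vs. $m$

On $\mathcal S_{\rm grid}(\alpha)$, least squares can search the at most $(d!)^m$ piecewise polynomial subspaces used in the proof of Theorem 1(c). The usual union bound gives the risk $d^{-2m\alpha/(m+2\alpha)}+d^{1-m}\log d$, as for entrywise smooth tensors [20]. Comparing this with $\psi_{\mathcal S}$ shows that, under the partite conjecture, a polynomial statistical-computational gap occurs exactly when

$$\alpha>\frac{m(m-1)}{2(m+1)}.$$

Earlier reductions for tensors [2, 3] plant a single clique and reach the risk scale $d^{-m/2}$. Theorem 1 raises this by the factor $\min\{k,\sqrt d\}$, which part (c) shows to be the largest possible for block tensors. At $m=2$, the resulting ceiling $d^{-1/2}$ agrees, up to a logarithmic factor, with the rate of neighborhood smoothing [21].

Table 1 gives the Lipschitz case. On the mean-square class, the square spectral bound is optimal at $m=2$. The MLE exponent is out of reach at $m=2,3$, assuming the partite conjecture, and is attained at every $m\ge4$.

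| Order $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Square spectral bound [1] | 2/3 | 2/3 | 1 | 1 | 6/5 |
| Best in polynomial time | **2/3** | **1** | **4/3** | **10/7** | **3/2** |
| MLE | 1 | 6/5 | 4/3 | 10/7 | 3/2 |

Table 1: The exponent $\beta$ in the error rate $d^{-\beta+o(1)}$ over $\mathcal S_{\rm grid}(1)$. Optimality in the middle row assumes the partite $\mathrm{HPC}_m$ conjecture for $m=2,3$ and is unconditional for $m\ge4$.

For the smaller entrywise class $\mathcal H_{\rm grid}(1)$, the middle row remains exact for $m\ge4$. At $m=2$, Theorem 1(b) and (c) place the exponent in $[2/3,3/4]$, which still excludes the MLE rate. At $m=3$, they place it in $[1,6/5]$. Our reduction does not close these two intervals, because its summands must have disjoint supports.
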